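# Indistinguishable Langevin state-space models: a classification in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when two state-space models with unknown dimension, unknown dynamics and an unknown non-invertible observation function produce the same observation law. The state is a gradient diffusion with additive noise and a smooth confining potential, and the observation function is continuous almost everywhere. No genericity or analyticity is assumed. After unobserved independent coordinates are removed, two such models are indistinguishable exactly when two conditions hold. Their observation functions and Schrödinger potentials are lifted from a common quotient of the state spaces by compact equidistant submanifolds. Moreover, the square roots of the volumes of these submanifolds span the same space of solutions of one Schrödinger equation. Consequently, within this class, the observation law determines the smallest Markov factor carrying the observation up to finitely many alternatives. Distinct alternatives occur from dimension four on.

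## 1 Introduction

This paper concerns a hidden process $X_t\in\mathbb R^n$ and an observed process $Y_t\in\mathbb R^d$:

$$\text{State model:}\qquad dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad n \text{ and } V \text{ unknown};\tag{1.1}$$

$$\text{Observation model:}\qquad Y_t=f(X_t),\qquad f\text{ unknown}.\tag{1.2}$$

The initial law is also unknown. We take $V$ smooth and confining and $f$ continuous almost everywhere (Assumption 2.1). Thus $f$ may be a projection, the function $|x|^2$, or the indicator of a region with null boundary.

An, Kevrekidis, Lu and Maggioni [1] estimate $f$ from unlabeled trajectories when the state is a known scalar diffusion. They describe the function space identified by first-order moments, exhibit symmetry and stationarity as obstacles to their method, and propose the joint estimation of $f$ and the state model as a further problem. Behind all of these lies one question: *which models have the same observation law?*

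We answer this question for (1.1)–(1.2) in every dimension. Under Assumption 2.1 we prove the following.

- **A necessary and sufficient criterion** (Theorem 2.4). Apart from unobserved independent coordinates, indistinguishable models share a metric quotient, and what remains is an identity between the volumes of its fibers. The criterion involves no stochastic process.
- **Finite ambiguity** (Theorem 2.5). The smallest Markov factor through which the observation passes is determined up to finitely many possibilities.
- **Ambiguity without an isomorphism** (Section 5). The number of possibilities can exceed one. In dimension nine, a model with symmetry algebra $\mathfrak{su}(3)$ is indistinguishable from one with symmetry algebra $\mathfrak{su}(2)^3$.

The criterion also gives uniqueness up to a rigid motion in dimensions at most three, and in any dimension under a rank condition (Corollary 2.6).

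For functions of finite Markov chains, the question goes back to Blackwell and Koopmans [4] and was solved in [11]. There, equivalent models typically form continuous families. For continuous states, Gross [10] reconstructs open sets with null boundary from the trace of a known process on a torus. Recent results on latent SDEs, such as [21], use an invertible observation map. An order isomorphism intertwining two heat semigroups comes from an isometry [2], but the intertwiner supplied by an observation law need not preserve positivity.

We borrow from Belishev [3] the idea of extracting distances from a unitary equivalence by wave propagation. He treats manifolds without symmetries, whereas degenerate cases are our subject. We also use the structure theory of submetries [12, 16, 18]. The two main new steps are Lemma 3.6, which recovers the potential along lines normal to the fibers, and Lemma 4.2, which constructs an intertwiner across the singular fibers. The latter is in the spirit of transplantation in spectral geometry [6].

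Section 2 states the results. Section 3 constructs the common quotient, and Section 4 studies its fibers and completes the proofs. Section 5 gives examples and limitations, and Section 6 concludes. The cited facts (A1)–(A5) are stated in Appendix A.

## 2 Identifiability

### 2.1 Models and their cores

**Assumption 2.1.** A *model* is a pair $(V,f)$ on some $\mathbb R^n$ with the following properties.

- $V\in C^\infty$, $\int e^{-V}dx=1$, and $W:=\frac14|\nabla V|^2-\frac12\Delta V$ tends to $+\infty$ as $|x|\to\infty$.
- $f:\mathbb R^n\to\mathbb R^d$ is Borel, continuous at almost every point, and not almost everywhere constant.

The operator $H=-\Delta+W$ is essentially self-adjoint on $C_c^\infty$ and has discrete spectrum. Its lowest eigenvalue is $0$ and is simple, with eigenfunction $\psi=e^{-V/2}$. The transition semigroup of $X$ is $P_t=\psi^{-1}e^{-tH}\psi$. From any initial law, $X_t$ converges to $e^{-V}dx$ in total variation. Primes will refer to a second model.

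**Definition 2.2.** Fix a sampling step $\tau>0$.

- Two models are *indistinguishable* if, for some initial laws, $(Y_{l\tau})_{l\ge0}$ and $(Y'_{l\tau})_{l\ge0}$ have the same law.
- A model is *reduced* if there is no orthogonal splitting into variables $(x,z)$, with $\dim z\ge1$, such that $V=V_1(x)+V_0(z)$ and $f$ is almost everywhere a function of $x$.
- The *core* of a model is the smallest $\sigma$-algebra $\mathcal F$, modulo null sets, for which $f$ is measurable and $L^2(\mathcal F,e^{-V}dx)$ is invariant under $(P_t)$. An *isomorphism of cores* is a measure-preserving isomorphism of these $\sigma$-algebras that carries $f$ to $f'$ and $P_t$ to $P_t'$.

By shifting time to infinity, indistinguishability is equivalent to equality of the stationary observation laws. Discarding variables $z$ as above makes any model reduced, without changing its observation law or its core.

### 2.2 Equifocal families

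A map $\pi:\mathbb R^n\to Q$ onto a metric space is a *submetry* if it sends every ball onto the ball of the same radius about the image of its center. Equivalently, its fibers are equidistant and $Q$ carries the distance between fibers. When the fibers are submanifolds, a constant-speed line normal to one fiber is normal to every fiber it meets, by (A3). Such a line is called *horizontal*.

**Definition 2.3.** A family of submetries from Euclidean spaces onto the same space $Q$ is *equifocal* if:

- all fibers are smooth submanifolds, whose components may differ in dimension;
- any two horizontal lines, in the same space or in different spaces, whose images agree on a time interval have the same image at all times.

The family is *centered* if some $o\in Q$ has fiber $\{0\}$ in every space.

Orbit maps of compact linear groups are the basic examples. By (A3) and (A4), $Q$ contains a connected smooth Riemannian manifold $Q_0$ of *regular values*. Its preimage has full measure, and each map is a smooth Riemannian submersion over it.

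In a centered family the fibers are compact. Near a regular value, the fiber $\pi^{-1}(q)$ has components $L_1(q),\dots,L_r(q)$ that vary smoothly with $q$. We write $v_i(q)$ for their Riemannian volumes, with $v_i=1$ when they are points.

### 2.3 The classification

**Theorem 2.4.** Two reduced models satisfying Assumption 2.1 are indistinguishable if and only if $n=n'$ and, after translations, there is a centered equifocal pair $\pi,\pi':\mathbb R^n\to Q$ with the following properties.

(a) There are functions $\bar f,\bar W$ on $Q$ such that, almost everywhere,
$$(f,W)=(\bar f,\bar W)\circ\pi,\qquad (f',W')=(\bar f,\bar W)\circ\pi'.$$

(b) Near one, equivalently every, regular value,
$$\operatorname{span}\{\sqrt{v_i}\}_i=\operatorname{span}\{\sqrt{v'_j}\}_j,$$
and all these functions solve a single equation $\Delta_Q s=\kappa s$, for some function $\kappa$.

If the fibers are connected, (b) says that $v$ and $v'$ are proportional. For disconnected fibers it allows linear combinations with signs, and these produce the examples of Section 5.

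**Theorem 2.5.** Among the models satisfying Assumption 2.1, those indistinguishable from a given one have only finitely many cores up to isomorphism.

**Corollary 2.6.** Let two reduced models satisfying Assumption 2.1 be indistinguishable. Suppose that $n\le3$, or that the gradients of the functions $V^{(1)}=V$, $V^{(j+1)}=\nabla V\cdot\nabla V^{(j)}$ span $\mathbb R^n$ at some point. Then there is a rigid motion $A$ with $V'\circ A=V$ and $f'\circ A=f$ almost everywhere.

Rigid motions include reflections. All three statements apply to stationary data and to any sampling step.

## 3 A common quotient from the observation law

Fix an indistinguishability class of reduced models, and let $\mathcal X$ be the disjoint union of their state spaces. We regard $f$ and $W$ as functions on $\mathcal X$. If $F\subset\mathcal X$ meets every state space, $d_F(x)$ denotes the distance to $F$ within the space containing $x$.

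### 3.1 The intertwining operator

A bounded operator $U$ *intertwines* self-adjoint operators $A$ and $A'$ if $Ug(A)=g(A')U$ for all bounded Borel $g$. Functions act by multiplication. We repeatedly use a consequence of Trotter's formula: if $U$ intertwines two Schrödinger operators and two functions, then it intertwines their sums, provided the old and new potentials are smooth and bounded below.

**Lemma 3.1.** For any two models in the class there is a real partial isometry $U:L^2(\mathbb R^n)\to L^2(\mathbb R^{n'})$ with $U\psi=\psi'$ and $U^*\psi'=\psi$ that intertwines $H$ with $H'$ and $f$ with $f'$.

*Proof.* In the stationary regime, for bounded Borel $g_l$,
$$\mathbb E\prod_{l=0}^m g_l(Y_{l\tau})=\langle\psi,\;g_0(f)e^{-\tau H}g_1(f)\cdots e^{-\tau H}g_m(f)\psi\rangle.\tag{3.1}$$
Let $a$ range over polynomials in $e^{-\tau H}$ and the operators $g(f)$, and let $a'$ be the same polynomial for the second model. By (3.1), $\|a\psi\|=\|a'\psi'\|$.

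Set $Ua\psi=a'\psi'$, extend by continuity, and put $U=0$ on the orthogonal complement. The closed span of the vectors $a\psi$ reduces the generators, so $U$ intertwines them. Finally, $H$ is a Borel function of $e^{-\tau H}$. ∎

Let $K(x,y)$ be the distribution kernel of $U$, with $x\in\mathbb R^n$ and $y\in\mathbb R^{n'}$. It satisfies
$$(\Delta_x-\Delta_y)K=\omega K,\qquad \omega(x,y)=W(x)-W'(y).\tag{3.2}$$
Let $R=\operatorname{supp}K$, which is nonempty.

**Lemma 3.2.** If $(x_0,y_0)\in R$ and $x\in\mathbb R^n$, there is $y$ with $(x,y)\in R$ and $|y-y_0|\le|x-x_0|$. The same holds with the two spaces exchanged.

*Proof.* Put $r=|x-x_0|$. If no such $y$ exists, then $K=0$ on $B(x,\varepsilon)\times B(y_0,r+2\varepsilon)$ for some $\varepsilon>0$. Take $g\in C_c^\infty(B(y_0,\varepsilon))$. By finite propagation speed,
$$\cos(t\sqrt H)\,U^*g=U^*\cos(t\sqrt{H'})\,g$$
vanishes on $B(x,\varepsilon)$ for $|t|<r+\varepsilon$. By (A1), $U^*g=0$ on $B(x,r+2\varepsilon)$. Hence $K=0$ near $(x_0,y_0)$, a contradiction. ∎

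Call a continuous function $u$ on $\mathcal X$ *basic* if $u(x)=u(y)$ for all $(x,y)\in R$ and all pairs of models. Write $x\sim y$ if all basic functions agree at $x$ and $y$. Let $Q=\mathcal X/\!\sim$, with quotient map $\pi$.

**Lemma 3.3.**

(a) A continuous function is basic if and only if every $U$ intertwines it.

(b) There is a metric on $Q$ for which $\pi$ is a submetry on each state space.

(c) There is a Borel function $\bar f$ with $f=\bar f\circ\pi$ almost everywhere in each state space.

*Proof.* (a) If $u$ is basic, then $K$ vanishes on $\{u>c\}\times\{u<c\}$ and on the reverse product. So $U$ intertwines $\mathbf 1_{\{u>c\}}$ whenever $\{u=c\}$ is null in both spaces. This excludes only countably many $c$, so $U$ intertwines $u$. Conversely, if $U$ intertwines $u$, then $K$ vanishes on all these products.

(b) Let $F\neq\emptyset$ be closed and suppose that $x\in F\Leftrightarrow y\in F$ whenever $(x,y)\in R$. By Lemma 3.2, $F$ meets every state space and $d_F$ is basic. In particular, $F$ is a union of classes. Applying this to each class shows that the classes are equidistant, with the same distances in every space.

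(c) We may treat one component of $f$. If $c$ is not an atom of its stationary law, then $\{f>c\}$ has null boundary. Let $O_c$ be its interior and $F_c=\overline{O_c}$. These sets differ from $\{f>c\}$ by null sets, so $K=0$ on $O_c\times(\mathcal X\setminus F_c)$.

Thus $(x,y)\in R$ and $x\in O_c$ imply $y\in F_c$. Lemma 3.2 extends this to $x\in F_c$. By symmetry and the proof of (b), $F_c$ is a union of classes. Put $\bar f(q)=\sup\{c:q\in\pi(F_c)\}$, over a countable dense set of such $c$. ∎

We identify functions on $Q$ with their lifts to $\mathcal X$.

### 3.2 Horizontal lines

**Lemma 3.4.** Let $w$ be basic with locally Lipschitz gradient, and put $\Phi(x)=x+\nabla w(x)$. Then $(x,y)\in R$ implies $(\Phi x,\Phi y)\in R$. Consequently, $\Phi$ preserves $\sim$.

*Proof.* We use an elementary form of Egorov's theorem. The unitary operators $Z_\varepsilon=e^{-i\varepsilon H/2}e^{iw/\varepsilon}$ satisfy $UZ_\varepsilon=Z_\varepsilon'U$. For $\phi\in C_c^\infty$, put $g=e^{iw/\varepsilon}\phi$ and $g_s=e^{is\varepsilon\Delta/2}g$. As $\varepsilon\to0$,
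$$\int e^{i\eta\cdot x}|g_1|^2dx=\int e^{i\eta\cdot x+i\varepsilon|\eta|^2/2}\,g(x+\varepsilon\eta)\overline{g(x)}\,dx\;\longrightarrow\;\int e^{i\eta\cdot\Phi(x)}|\phi|^2dx.$$
So $|g_1|^2dx$ converges weakly to a measure carried by $\Phi(\operatorname{supp}\phi)$.

If $\chi\in C_c^\infty$ equals $1$ on $\operatorname{supp}\phi$, Duhamel's formula gives
$$\|Z_\varepsilon\phi-\chi g_1\|\le C_\chi\varepsilon+\|\nabla\chi\|_\infty\|\varepsilon\nabla g\|.$$
The last factor is bounded, and $\|\nabla\chi\|_\infty$ can be arbitrarily small. Hence the mass of $Z_\varepsilon\phi$ outside any neighborhood of $\Phi(\operatorname{supp}\phi)$ tends to zero.

Suppose $K=0$ near $(\Phi x,\Phi y)$. For $\phi,\phi'$ supported near $x,y$, we get
$$\langle U\phi,\phi'\rangle=\langle UZ_\varepsilon\phi,Z'_\varepsilon\phi'\rangle\to0.$$
Thus $(x,y)\notin R$. It follows that $u\circ\Phi$ is basic whenever $u$ is, which gives the last assertion. ∎

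**Lemma 3.5.** The submetries of Lemma 3.3 form an equifocal family.

*Proof.* Let $\gamma_1,\gamma_2$ be unit-speed lines whose images agree on $[0,\delta]$ and form a shortest path of length $\delta$. Let $L$ be the class of $\gamma_1(0)$. Following Lasry and Lions [14], set
$$w(x)=\sup_y\Big[\frac{d_L(y)^2}{2\delta}-\frac{|x-y|^2}{\delta}\Big].$$
The supremum can be computed in $Q$, so $w$ is basic.

The function $w+|x|^2/\delta$ is convex. The function $w-|x|^2/\delta$ is concave, being a partial supremum of the jointly concave function $(d_L(y)^2-|y|^2-|y-2x|^2)/2\delta$. So $\nabla w$ is Lipschitz.

At $x=\gamma_i(\delta/2)$, the bound $d_L(y)\le\delta/2+|x-y|$ shows that $y=\gamma_i(\delta)$ is a maximizer. Hence $\nabla w(x)=\dot\gamma_i$. Lemma 3.4, applied to the multiples of $w$, gives
$$\gamma_1(t)\sim\gamma_2(t)\quad\text{for all }t\in\mathbb R.\tag{3.3}$$

Now let $\nu$ be a unit vector in the normal cone of a fiber $L$ at $p$. By (A2), $d_L(p+t\nu)=t$ for small $t>0$, and there is $p_1\in L$ whose normal cone is a linear space. Lift the image of this segment to a segment $p_1+t\nu_1$. Then $-\nu_1$ is also normal, and (3.3) gives
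$$d_L(p-t\nu)=d_L(p_1-t\nu_1)=t$$
for small $t>0$. So all normal cones are linear. By (A2) and (A4), the fibers are smooth submanifolds. The second property in Definition 2.3 follows from (3.3). ∎

By lifting a short segment, we see that a horizontal line can be lifted through any point equivalent to one of its points. The lift is a horizontal line with the same image.

### 3.3 The potential along horizontal lines

Call a horizontal line *typical* if its image lies in $Q_0$ at almost every time.

Take $w\in C_c^\infty(Q_0)$ with $|\nabla w|=1$ on an open set $O$, and put $\Phi_t(x)=x+t\nabla w(x)$. Every unit tangent vector of $Q_0$ is a value of such a gradient, since we can use the distance from a nearby point. For each $x$, the map $\Phi_t$ is a local diffeomorphism at $x$ except for finitely many $t$. Fubini's theorem therefore shows that $t\mapsto\Phi_t(x)$ is typical for almost every $x$ over $O$.

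**Lemma 3.6.** If two typical lines $\gamma_1,\gamma_2$ have the same image, then $W\circ\gamma_1-W\circ\gamma_2$ is constant.

*Proof.* **Step 1: transport of the kernel.** For $u\in C_c^\infty(Q_0)$ we have $(u(x)-u(y))K=0$. Applying $\Delta_x-\Delta_y$ and using (3.2) gives
$$\big(N\cdot\nabla+\tfrac12\operatorname{div}N\big)K=0,\qquad N=(\nabla u(x),\nabla u(y)).\tag{3.4}$$
Thus the flow of $N$ preserves $K$ as a half-density.

Fix $w$ and $O$ as above, and let $\Phi_t$ act on both variables. Put
$$S=\nabla^2w(x)\oplus\nabla^2w(y),\qquad J_t=\det(I+tS).$$
Consider a point $\zeta=(x,y)\in R$ over $O$ such that $S$ has constant rank $r$ near $\zeta$ and the line through $x$ is typical. Such points are dense in the part of $R$ over $O$. Indeed, each Hessian has locally constant rank on an open dense set, and Lemma 3.2 lets us perturb first $y$ and then $x$.

Let $s$ be a time with $J_s(\zeta)\ne0$ and $\pi(\Phi_sx)\in Q_0$. By Lemma 3.4, $\Phi_s$ induces a map $\bar\Phi_s$ on $Q$. This map is a local diffeomorphism at $\pi(x)$, because $\pi\circ\Phi_s$ is a submersion at $x$. Define $u$ locally by $u\circ\bar\Phi_s=w$.

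Since $\nabla^2w\,\nabla w=0$, we have $\nabla u\circ\Phi_s=\nabla w$ near $x$ and near $y$. So $|\nabla u|=1$, and the gradient lines of $u$ continue the lines $t\mapsto\Phi_t$. By (3.4), the distribution
$$K_t=|J_t|^{1/2}\,\Phi_t^*K$$
equals $K_s$ near $\zeta$ for $t$ near $s$. Also $\zeta\in\operatorname{supp}K_s$, by Lemma 3.4.

**Step 2: rational dependence on time.** Write $(m_{ij})=(I+tS)^{-1}$. Pulling back (3.2) gives
$$\sum_i\pm A_i^2K_s=(\omega\circ\Phi_t)K_s,\qquad A_i=\sum_jm_{ij}\Big(\partial_j-\frac{\partial_jJ_t}{2J_t}\Big).$$
Every minor of $I+tS$ has degree at most $r$ in $t$. Hence the coefficients of $J_t^4\sum_i\pm A_i^2$ are polynomials in $t$ of degree at most $4r$. Multiplying by $J_t^4$ and differentiating $4r+1$ times yields
$$\partial_t^{4r+1}\big(J_t^4\,\omega\circ\Phi_t\big)\,K_s=0.$$
The smooth factor therefore vanishes at $\zeta$ when $t=s$. This holds for almost every $s$, and so for every $s$. Thus $J_t(\zeta)^4\,\omega(\Phi_t\zeta)$ is a polynomial of degree at most $4r$.

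**Step 3: removal of the poles.** Since $S$ is symmetric, $J_t(\zeta)^4$ has degree exactly $4r$ and only real roots. The quotient $\omega(\Phi_t\zeta)$ is continuous on $\mathbb R$, so it has no poles and is constant.

Differentiating at $t=0$ and using density, we find that $\nabla W\cdot\nabla w$ takes equal values at all pairs in $R$ over $O$. Hence $\nabla W\cdot\nabla u$ is basic for every $u\in C_c^\infty(Q_0)$. It follows that $W\circ\gamma_1$ and $W\circ\gamma_2$ have equal derivatives whenever their image is regular. ∎

### 3.4 The center

The next lemma adapts the Cheeger–Gromoll soul construction. For connected leaves, compare Boltner [5].

**Lemma 3.7.** There is a nonempty compact set $\Sigma\subset Q$ whose preimage in every state space is an affine subspace.

*Proof.* For a nonempty closed set $F\subset\mathbb R^n$,
$$x\notin\overline{\operatorname{conv}}\,F\iff\inf_{r>0}\Big[\max_{|y-x|\le r}d_F(y)-r\Big]>0.\tag{3.5}$$
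For the forward implication, move $y$ along the normal of a separating hyperplane. Conversely, suppose $d_F(x+r\nu_r)\ge r+\delta$ with $|\nu_r|\le1$. Any limit point $\nu$ as $r\to\infty$ satisfies $(x-a)\cdot\nu\ge\delta$ for all $a\in F$.

When $F$ is a union of fibers, the right side of (3.5) can be computed in $Q$. So its closed convex hull is a union of fibers, with the same image in every state space.

The closed convex hull $C$ of a fiber $L$ has bounded image. Otherwise, fix $p\in L$. Equidistance gives $y_j\in C$ with $|y_j-p|=d_L(y_j)\to\infty$. A limiting unit direction $\nu$ satisfies $p+\nu\in C$ and $(a-p)\cdot\nu\le0$ for all $a\in L$, which is impossible. By Zorn's lemma, there is therefore a minimal nonempty compact set $\Sigma$ with convex preimages.

Let $C$ now be one of these preimages. A point $p\in C$ lies in the relative boundary exactly when some unit vector $\nu$ satisfies $d_C(p+t\nu)=t$ for all $t>0$ and $d_C(p-\nu)<1$. Such a line is horizontal and lifts through every point of the fiber of $p$. So the relative boundary is a union of fibers.

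Suppose that it is nonempty. The distance to it is concave on $C$ and descends to the compact set $\Sigma$. Its maximum set contradicts the minimality of $\Sigma$. Hence $C$ is affine. ∎

Write $\psi_0=e^{-|x|^2/2}$.

**Proposition 3.8.** After translations, the equifocal family is centered, $W$ is basic, and all state spaces have the same dimension. Each $U\psi_0$ is a nonzero multiple of $\psi_0$.

*Proof.* In each space, choose coordinates $(x,z)$ in which $\pi^{-1}(\Sigma)=\{x=0\}$. Put $W_0(z)=W(0,z)$ and $W_1=W-W_0$.

The function $|x|^2$ is basic. By Lemma 3.4, equivalent points give horizontal lines $s\mapsto(sx,z)$ with the same image. These lines are typical for almost every point. By Lemma 3.6, $W_1$ is constant on the class of almost every point. By continuity and equidistance, $W_1$ is basic.

Let $\gamma$ be a typical line, and write $\gamma(t_0)=(x,z)$. There is $(0,z_1)\sim(0,z)$ in the same space with $|z_1|\le\operatorname{diam}\Sigma$. Some point equivalent to $(x,z)$ lies within distance $|x|$ of $(0,z_1)$. Its distance from $\{x=0\}$ equals $|x|$, so it has the form $(x_1,z_1)$.

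Lift $\gamma$ through this point to a line $\tilde\gamma$. By Lemma 3.6 and because $W_1$ is basic,
$$W_0(\gamma(t_0))-W_0(z_1)=W_0(\gamma(0))-W_0(\tilde\gamma(0))\le W_0(\gamma(0))-\min W_0.$$
So $W_0$ is bounded along $\gamma$. Since $W_0(z)\to\infty$ as $|z|\to\infty$, the direction of $\gamma$ has no $z$-component.

Thus $\partial_z\pi=0$ over $Q_0$. Regular fibers are then invariant under translations in $z$, and by density $\pi(x,z)=\pi(x,0)$ everywhere. So $f$ is a function of $x$ and $W=W_1(x)+W_0(z)$. The ground state $\psi$ is then a product, and $V$ splits. Since the model is reduced, there is no variable $z$. The family is therefore centered, and $W-W(0)$ is basic.

By Trotter's formula, $U$ intertwines the operators $-\Delta+\theta^2|x|^2+W(0)$ of the two models, for every $\theta>0$. Neither $U$ nor $U^*$ annihilates the Gaussian ground state, because $\langle Ug,\psi'\rangle=\langle g,\psi\rangle>0$ for $g>0$. The lowest eigenvalues therefore agree:
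$$W(0)+n\theta=W'(0)+n'\theta\qquad(\theta>0).$$
Hence $n=n'$ and $W(0)=W'(0)$. The case $\theta=1$ gives the last assertion. ∎

## 4 Identifiability from the volumes of the fibers

### 4.1 Volumes along horizontal lines

In this subsection and the next, we work with an arbitrary centered equifocal family on $\mathbb R^n$.

Let $L^2_b$ be the subspace of $L^2(\mathbb R^n)$ of functions constant on the components of the fibers. Write $g_i(q)$ for the value of such a function on $L_i(q)$. By the coarea formula, $\|g\|^2=\int_{Q_0}\sum_iv_i|g_i|^2$. By (A4), the Laplacian preserves such functions over $Q_0$. Hence
$$\sqrt{v_i}\,(\Delta g)_i=(\Delta_Q-\kappa_i)(\sqrt{v_i}\,g_i),\qquad \kappa_i=\frac{\Delta_Q\sqrt{v_i}}{\sqrt{v_i}}.\tag{4.1}$$

Fix $q\in Q_0$. For $h\in T_qQ_0$ and $x\in\pi^{-1}(q)$, let $\hat h(x)$ be the normal vector at $x$ that projects to $h$. Put
$$\operatorname{Exp}h=\pi(x+\hat h(x)).$$
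For small $h$ this is the Riemannian exponential map. By equifocality, it does not depend on $x$ or on the member of the family. Call $h$ *regular* if $\operatorname{Exp}h\in Q_0$.

For regular $h$, the map $x\mapsto x+\hat h(x)$ is a diffeomorphism between the two fibers. Its inverse is obtained by reversing the lines. We use it to label the components over $\operatorname{Exp}h$.

**Lemma 4.1.** There are polynomials $P_i\ge0$ and $D_i$ on $T_qQ_0$, of degree at most $2n$, such that for regular $h$,
$$v_i(\operatorname{Exp}h)^2=P_i(h),\qquad v_i(q)\,|D_i(h)|=v_i(\operatorname{Exp}h)\,|\det d\operatorname{Exp}_h|.\tag{4.2}$$
Moreover, $D_i(0)=1$, each polynomial $t\mapsto D_i(th)$ has only real roots, and almost every $h$ is regular. If condition (b) holds near one regular value, it holds near all of them.

*Proof.* The squared Jacobian of $x\mapsto x+\hat h(x)$ on $L_i$ is the Gram determinant of $I+d\hat h$. It is a nonnegative polynomial in $h$.

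For small $h$, the logarithmic derivative of the Jacobian along the line is minus the scalar product of the velocity with the mean curvature vector. By (A4), it does not depend on $x\in L_i$. The polynomial is therefore independent of $x$, which proves the first identity.

Next, compute the Jacobian of $(x,h)\mapsto x+\hat h(x)$ in two ways. The tangent–normal splitting at $x$ gives $D_i(h)=\det(I-S_h)$, where $S_h$ is the symmetric shape operator of $L_i$. The splitting at the image point gives the second identity.

This map is a local diffeomorphism where $D_i\neq0$. The set of points over $Q\setminus Q_0$ is null, so almost every $h$ is regular.

Finally, $|d\operatorname{Exp}_h\eta|$ is the distance from $\hat\eta(x)$ to the space $(I+d\hat h)T_xL_i$. So the metric, the $\sqrt{v_i}$ and the $\kappa_i$ are analytic in normal coordinates. Condition (b) therefore spreads from $q$ to every normal ball about $q$, and then to all of the connected manifold $Q_0$. ∎

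### 4.2 Transplantation

**Lemma 4.2.** Let $\pi,\pi'$ be a centered equifocal pair satisfying (b). There is a bounded operator $T$ on $L^2(\mathbb R^n)$ with $T\psi_0=\psi_0$ that intertwines

- $u\circ\pi$ with $u\circ\pi'$, for every Borel function $u$ on $Q$;
- $-\Delta+|x|^2$ with itself.

If some $v_i$ is proportional to some $v_j'$ near a regular value, there is also a nonzero positivity-preserving bounded operator with these two intertwining properties.

*Proof.* **Step 1: a field of matrices.** Near $q\in Q_0$, form the vectors $s=(\sqrt{v_i})_i$ and $s'=(\sqrt{v_j'})_j$. By (b), there is a unique constant matrix $M(q)$ with $M(q)s=s'$ near $q$ that vanishes on the orthogonal complement of the nearby values of $s$.

Factor $P_i=E_ip_i^4$, where $E_i$ has no nonconstant fourth-power factor, $E_i(0)=1$ and $p_i(0)>0$. Then $E_i\ge0$. Do the same for $\pi'$.

By Kummer theory, the fourth roots of distinct such polynomials $E$ are linearly independent over the rational functions, on any open set where they are positive. Hence the span of the values of $s$ splits into blocks indexed by $E$. It follows that
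$$M_{ji}(q)=0\ \text{ unless }E_i=E_j',\qquad \sum_iM_{ji}(q)\,p_i=p_j'.$$

Let $h$ be regular with $D_1(h)\ne0$. Then $\operatorname{Exp}$ is a local diffeomorphism at $h$, and $\sqrt{v_i}=E_i^{1/4}|p_i|$ near $h$. The uniqueness of $M$ gives
$$M_{ji}(\operatorname{Exp}h)=\operatorname{sign}\big(p_i(h)p_j'(h)\big)\,M_{ji}(q).\tag{4.3}$$
In particular $M$ is locally constant, and its norm is constant on $Q_0$.

Define $T$ between the two spaces $L_b^2$ by
$$\langle Tg,g'\rangle=\int_{Q_0}\sum_{i,j}M_{ji}\sqrt{v_iv_j'}\;g_ig_j'$$
for real $g,g'$, and set $T=0$ on the orthogonal complement. Then $T$ is bounded, intertwines the functions on $Q$, and fixes $\psi_0$.

**Step 2: the current along a line.** Let $g,g'$ be real functions in the two spaces $L^2_b$, each a polynomial times $\psi_0$. Put $\phi_i=\sqrt{v_i}g_i$ and $\phi_j'=\sqrt{v_j'}g_j'$. Define a vector field on $Q_0$ by
$$\Xi=\sum_{i,j}M_{ji}\,(\phi_i\nabla\phi_j'-\phi_j'\nabla\phi_i).$$
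By (4.1) and the common equation in (b),
$$\int_{Q_0}\operatorname{div}\Xi=\langle Tg,\Delta g'\rangle-\langle T\Delta g,g'\rangle.\tag{4.4}$$
We must show that no flux is lost at the singular values.

On the unit ball bundle $\mathcal D\subset TQ_0$, put
$$F(q,\xi)=\langle\Xi,\xi\rangle,\qquad F_1(q,\xi)=\langle\nabla_\xi\Xi,\xi\rangle.$$
Let $G_t(q,\xi)$ be the position and velocity of the curve $\operatorname{Exp}(t\xi)$, defined when $t\xi$ is regular. At such times, $\frac d{dt}F\circ G_t=F_1\circ G_t$. By (4.3), at all but finitely many such times, and hence at all of them by continuity,
$$F\circ G_t=\sum_{i,j}M_{ji}(q)\sqrt{E_i}\,\Big[p_ig_i\frac{d}{dt}(p_j'g_j')-p_j'g_j'\frac d{dt}(p_ig_i)\Big].\tag{4.5}$$
Here the polynomials are evaluated at $t\xi$, and $g_i,g_j'$ along the corresponding lines.

A nonnegative polynomial on $\mathbb R$ is the squared modulus of a complex polynomial. So the right side of (4.5) is locally Lipschitz in $t$, including at the singular times. For almost every $(q,\xi)$, almost all times are regular, and therefore
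$$F\circ G_1-F=\int_0^1F_1\circ G_t\,dt.\tag{4.6}$$

We also need an integrable bound. Let $\|\cdot\|$ be the supremum norm on $[0,1]$. For polynomials of bounded degree, compactness of the unit sphere gives
$$\|\dot p\|\le C\|p\|,\qquad \operatorname{Lip}\sqrt E\le C\|E\|^{1/2},\qquad \|E\|^{1/2}\|p\|^2\le C\int_0^1\sqrt E\,p^2\,dt.$$
Recall that $\sqrt{E_i}\,p_i^2=v_i$, and that $g$, $g'$ and their derivatives have Gaussian decay. Formula (4.5) then yields
$$\operatorname*{ess\,sup}_{t\in[0,1]}\big(|F|+|F_1|\big)\circ G_t\le C\int_0^1\rho\circ G_t\,dt,\qquad \rho=e^{-d(o,q)}\Big(\sum_iv_i+\sum_jv_j'\Big).\tag{4.7}$$
By the coarea formula, $\rho$ is integrable on $\mathcal D$.

**Step 3: the flux vanishes.** Each $G_t$ is a bijection between open sets of full measure, with inverse $G_{-t}$, and it preserves $|\xi|$. It is also symplectic. Indeed, on the bundle of normal vectors over $Q_0$, the form $\xi\cdot dx$ is the pullback of the canonical one-form of $TQ_0$. The map $G_t$ is induced by $(x,\xi)\mapsto(x+t\xi,\xi)$, which preserves $d\xi\wedge dx$.

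So $G_t$ preserves the Liouville measure on $\mathcal D$. By (4.7), $F$ and $F_1$ are integrable. Integrating (4.6) gives $\int_{\mathcal D}F_1=0$. Integration in $\xi$ turns this into $\int_{Q_0}\operatorname{div}\Xi=0$.

By (A5), the functions $g,g'$ considered here include eigenbases of $-\Delta+|x|^2$ in the two spaces $L^2_b$. Since $T$ intertwines $|x|^2$, equation (4.4) shows that it intertwines the two oscillators.

**Step 4: the positive operator.** For the last assertion, replace $M$ by
$$M^+_{ji}=\frac{\sqrt{v_iv_j'}}{\sum_{l:\,v_l\propto v_i}v_l}\quad\text{if }v_i\propto v_j'\text{ near }q,\qquad M^+_{ji}=0\quad\text{otherwise}.$$
Proportional volumes have the same $E$ and proportional $p$. So $M^+$ has the block property and satisfies (4.3). Steps 2 and 3 use nothing else about $M$. ∎

### 4.3 Proofs of the main results

*Proof of Theorem 2.4.* **Sufficiency.** Take $T$ from Lemma 4.2. By (a) and Trotter's formula, $T$ intertwines $H$ with $H'$ and $f$ with $f'$. The ground states are simple, so $T\psi=c\psi'$ and $T^*\psi'=c\psi$ with $c=\langle T\psi,\psi'\rangle$. We have $c\ne0$, because $\langle\psi_0,T^*\psi'\rangle=\langle\psi_0,\psi'\rangle>0$.

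For every operator product $a$ in (3.1),
$$c\,\langle a'\psi',\psi'\rangle=\langle Ta\psi,\psi'\rangle=c\,\langle a\psi,\psi\rangle.$$
So the stationary observation laws agree.

**Necessity.** Section 3 gives a centered equifocal family for the whole class, equality of the dimensions, and (a). It remains to prove (b).

By (A5) and Trotter's formula, the projection onto $L_b^2$ commutes with $H$. It does not annihilate $\psi$, since $\psi_0\in L_b^2$. Hence $\psi\in L_b^2$, and all vectors $a\psi$ of Lemma 3.1 lie in $L^2_b$. Thus $U$ acts between the spaces $L^2_b$ and vanishes on the complement.

Since $U$ intertwines all functions on $Q$, it acts on the vectors $\phi=(\sqrt{v_i}g_i)_i$ by a bounded measurable matrix field $M(q)$. Write $\kappa$ and $\kappa'$ for the diagonal matrices in (4.1). The relation $UH=H'U$ gives, in the sense of distributions,
$$2\nabla M\cdot\nabla\phi+(\Delta_QM+M\kappa-\kappa'M)\phi=0$$
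for every test vector $\phi$. So $M$ is locally constant and $M\kappa=\kappa'M$.

For $\chi\in C_c^\infty(Q_0)$, consider the function on $\mathcal X$ that equals $\chi(q)\kappa_i(q)$ on $L_i(q)$. It is continuous and is intertwined by every $U$. By Lemma 3.3(a) it is basic, and so it is constant on classes. Hence all $\kappa_i$ and $\kappa_j'$ coincide.

Finally, Proposition 3.8 gives $Ms=cs'$ with $c\ne0$. So each $\sqrt{v_j'}$ lies in the span of the $\sqrt{v_i}$. Exchanging the two models proves (b). ∎

*Proof of Theorem 2.5.* We may restrict to reduced models and use the family of Section 3. Fix $q\in Q_0$, one model, and a point $x$ in a component $L_1$ over $q$.

**Step 1: finitely many singular times.** For almost every $\xi\in T_qQ_0$, the line $x+t\hat\xi$ is typical, by Lemma 4.1. On a short interval on either side of any time, its image is a shortest path. The regular times are dense in that interval, and by (A3) they form an interval. So the singular times are isolated.

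They are also bounded. Dilations preserve fibers and regularity, by Lemma 3.4 with $w$ a multiple of $|x|^2$. For $\sigma>0$, the normal space at $\pm\hat\xi+\sigma x$ contains both $\hat\xi$ and the position vector, so it contains $x$. The lines $\sigma\mapsto\pm\hat\xi+\sigma x$ are therefore horizontal. The same argument shows that they are regular for all small $\sigma>0$. So $x+t\hat\xi$ is regular for all large $|t|$.

**Step 2: finitely many volume functions.** Let $L_j'$ be any component over $q$ in any model of the class. By (4.2), $P_j'/P_1$ is a constant multiple of $(D_j'/D_1)^2$.

The rational function $t\mapsto D_j'(t\xi)/D_1(t\xi)$ has bounded degree and equals $1$ at $t=0$. Its zeros and poles are real. None is at a regular time, because $P_1$ and $P_j'$ are positive there. By Step 1, only finitely many such functions exist.

Thus $D_j'(\xi)$ has finitely many possible values. Finitely many typical vectors $\xi$ determine a polynomial of bounded degree, so $D_j'$ belongs to a finite set. Up to constant factors, only finitely many functions $v_j'$ near $q$ occur in the whole class.

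**Step 3: a shared volume function determines the core.** Suppose two models have proportional $v_i$ and $v_j'$. Let $T$ be the positive operator of Lemma 4.2. As in the proof of sufficiency, $T\psi=c\psi'$ and $T^*\psi'=c\psi$, now with $c>0$.

The operator $T_1=c^{-1}\psi'^{-1}T\psi$ acts between the $L^2$ spaces of the invariant laws. It is positive, satisfies $T_11=1$ and $T_1^*1=1$, and intertwines the semigroups and the observation functions.

The fixed space of the Markov operator $T_1^*T_1$ is $L^2(\mathcal G)$ for a $\sigma$-algebra $\mathcal G$. It is invariant under $(P_t)$ and contains the bounded functions of $f$. Define $\mathcal G'$ in the same way from $T_1T_1^*$. Then $T_1:L^2(\mathcal G)\to L^2(\mathcal G')$ is unitary and positive, with positive inverse. It therefore comes from a measure-preserving isomorphism of $\sigma$-algebras. This isomorphism matches the smallest invariant $\sigma$-algebras containing $f$ and $f'$, which are the cores.

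Steps 2 and 3 prove the theorem. ∎

*Proof of Corollary 2.6.* It suffices to find a rigid motion with $\pi'\circ A=\pi$, because $W$ determines $\psi$ and hence $V$. Let $k=\dim Q_0$, and choose $x,y$ in the two spaces over the same regular value.

If $k=n$, take $A:x+\hat h(x)\mapsto y+\hat h(y)$. The rank condition forces this case. Indeed, $\psi\in L_b^2$, so over $Q_0$ every $V^{(j)}$ is locally a function of $\pi$.

If $k=1<n$, the fibers are the spheres about the origin, and the identity works.

The remaining case with $n\le3$ is $n=3$, $k=2$. A regular component is a closed spherical curve of constant curvature, by (A4), and hence a circle. One normal lift is radial, and a second is orthogonal to it. So all normal lifts are invariant under rotations about the axis of the circle, and so is $\pi$.

The normal planes are the meridian planes. Thus $\operatorname{Exp}$ is a local isometry, and $v_i(\operatorname{Exp}h)=2\pi\ell_i(h)$ for small $h$, where the affine function $\ell_i$ is the distance to the axis. This gives $\kappa_i=-1/(4\ell_i^2)$, so (b) forces $\ell_i=\ell_j'$. The isometry $x+\hat h(x)\mapsto y+\hat h(y)$ of meridian planes therefore carries axis to axis. It extends to the required motion. ∎

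## 5 Examples

### 5.1 Non-identifiability beyond symmetry

**Example 5.1 (Compact Lie algebras).** Let $\mathfrak g,\mathfrak g'$ be compact Lie algebras of equal dimension, with invariant inner products. Identify their Cartan subalgebras isometrically with one space $\mathfrak t$. Let $\Gamma\subset O(\mathfrak t)$ be a finite group containing both Weyl groups.

The natural maps onto $Q=\mathfrak t/\Gamma$ form a centered equifocal pair. Their fibers are finite unions of adjoint orbits, and horizontal lines are conjugate to lines in $\mathfrak t$.

A regular orbit has volume proportional to $\varpi^2$, where $\varpi$ is the product of the positive roots. The polynomial $\varpi$ is harmonic. So condition (b) becomes
$$\operatorname{span}\{\varpi\circ g:g\in\Gamma\}=\operatorname{span}\{\varpi'\circ g:g\in\Gamma\}.\tag{5.1}$$
When $\Gamma$ is a Weyl group, this says that the two root systems give the same Macdonald representation [17], as spaces of polynomials.

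**Example 5.2 (Singular values).** Fix $N\ge2$. Let the first state space be the Hermitian $N\times N$ matrices, and the second be $\mathfrak{so}(N)\oplus\mathfrak{so}(N+1)$. Both have dimension $N^2$. Choose the norms so that the eigenvalues, respectively the rotation rates, are orthonormal coordinates $h_1,\dots,h_N$ on $\mathfrak t$.

Let $\Gamma$ be the group of signed permutations. In both spaces take $V=|x|^2/2+\text{const}$, and let $f$ list the numbers $|h_a|$ in increasing order.

Here $\varpi$ is the Vandermonde determinant. Expanding it along the even powers gives
$$\varpi=\sum_{|I|=\lceil N/2\rceil}\pm\prod_{\substack{a<b\\a,b\in I}}(h_a^2-h_b^2)\;\prod_{a\notin I}h_a\prod_{\substack{a<b\\a,b\notin I}}(h_a^2-h_b^2).$$
Up to sign, the summands are the images of $\varpi'$ under $\Gamma$. They have different parities, so averaging with sign changes isolates each of them. This proves (5.1). The two stationary observation processes therefore have the same law. At a single time, this is a known identity for the singular values of the Gaussian unitary ensemble [7, 9].

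The two cores are not isomorphic. Let $\mathcal L$ be the generator. An isomorphism would preserve the joint law of $\pi$ and the functions $\mathcal L(u\circ\pi)$, $u\in C_c^\infty(Q_0)$. It would thus preserve the joint law of $\pi$ and $\nabla\log v_i$. Then some $\varpi\circ g$ would be proportional to $\varpi'$. This is impossible, since only $\varpi'$ has a factor $h_a$.

The case $N=2$ lives in dimension four. Appending fully observed independent coordinates gives examples in all higher dimensions, so the bound $n\le3$ in Corollary 2.6 is sharp. For $N=3$, the regular fibers consist of orbits of $SU(3)$ in one model and of $SU(2)^3$ in the other.

**Example 5.3 (The observation $|x|^2$).** On the same two spaces, let $\psi,\psi'$ be the normalized positive ground states of
$$-\Delta+|x|^2+\tanh\Big(\sum_ah_a^4\Big).$$
The sum is a polynomial on both spaces. Lemma 4.2, used in both directions, shows that the lowest eigenvalues agree.

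By Theorem 2.4, the potentials $V=-2\log\psi$ and $V'=-2\log\psi'$ are indistinguishable through $f(x)=|x|^2$. No rigid motion matches the two models. Indeed, the set where $\sum_ah_a^4$ is minimal on the unit sphere has the isolated points $\pm I/\sqrt N$ in the first space, and has none in the second.

### 5.2 Limitations

The proofs use reversibility, additive noise, the growth of $W$, and almost everywhere continuity of $f$. We make no claim without these hypotheses.

Theorem 2.4 reduces indistinguishability to geometry, but it does not list all equifocal families. That problem contains the classification of isoparametric hypersurfaces in spheres. For the same reason, Theorem 2.5 counts cores, and not their Euclidean realizations.

## 6 Discussions and conclusion

Under Assumption 2.1, we have found all the ways in which two Langevin state-space models can share an observation law. One may add unobserved independent coordinates. One may also lift the same observation function and Schrödinger potential through another equifocal map that satisfies the volume condition. Nothing else is possible, and only finitely many cores result.

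These results concern the exact law, so they describe what any estimator, including the moment method of [1], can recover when the initial law is unknown. Three questions remain open: (i) stability estimates and statistical rates modulo the ambiguities found here; (ii) a bound on the number of cores that depends only on the dimension; (iii) the corresponding classification for merely measurable observations and for non-reversible dynamics.

## Appendix A. A review of wave propagation and submetries

**(A1) Unique continuation** [20, 13]. Let $H=-\Delta+W$ with $W$ smooth and bounded below. Let $O$ be open, $r>0$ and $g\in L^2$. Then $\cos(t\sqrt H)g$ vanishes on $O$ for all $|t|<r$ if and only if $g$ vanishes on $\{d_O<r\}$. One direction is finite propagation speed. The other is Tataru's theorem, applied after mollification in time.

Below, $\pi:\mathbb R^n\to Q$ is a submetry.

**(A2) Positive reach.** A shortest path in $Q$ lifts to a segment of the same length, starting at any point over its initial value. Every fiber $L$ has positive reach [12, Lemma 2.8 and Theorem 1.1].

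For a set of positive reach, the normal cone at $p$ is convex. It contains a unit vector $\nu$ exactly when $d_L(p+t\nu)=t$ for small $t>0$. At some point the normal cone is a linear space [8, §4]. If this holds at every point, the components of $L$ are $C^{1,1}$ submanifolds [15].

**(A3) Regular values.** The set $Q_0$ of points with Euclidean tangent cone is open and dense, and its preimage has full measure. Every shortest path between two of its points stays in it [12, Theorems 1.2 and 1.6, Lemma 3.5], [19]. If the fibers are $C^{1,1}$ submanifolds, a line normal to one fiber is normal to all fibers it meets [12, Theorem 1.9].

**(A4) Smoothness.** If the fibers are $C^{1,1}$ submanifolds, then they are smooth, $Q_0$ is a smooth Riemannian manifold, and $\pi$ is a smooth Riemannian submersion over $Q_0$. Along each component of a regular fiber, the mean curvature vector projects to a constant vector [16, Theorems 1.2 and 1.5, §15].

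We need the mean curvature statement only for connected fibers, because the components themselves form an equidistant decomposition. To see this, take a shortest segment from a point to a component $C$. It is horizontal, so it is normal to the fiber through that point. Hence $d_C$ is constant along every curve in a fiber.

**(A5) Polynomials.** Suppose that the fibers are smooth and that $\{0\}$ is a fiber. Lifting radial segments shows that dilations permute the fibers. Their components in the unit sphere form a manifold submetry with connected fibers.

By [18, Theorem A], the homogeneous polynomials constant on these components generate an algebra that contains $|x|^2$, is invariant under $\Delta$, and separates the components. The products of its elements with $\psi_0$ are dense in $L_b^2$, by the Stone–Weierstrass theorem on the sphere and the completeness of the Laguerre functions. The operator $-\Delta+|x|^2$ preserves these products and does not raise their degree. They therefore contain an eigenbasis of $L^2_b$.
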